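\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,framed}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title{A Multiplier-Free Proof of the Global Rate of the\\ Cubic Regularized Newton Method for Vector Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This study revisits the global convergence theorem of Ghosh (arXiv:2505.11911, Theorem 3.4) for the cubic regularized Newton method in non-convex vector optimization. As printed, the theorem is false. Two examples show that both terms of its stationarity measure, and also its step acceptance rule, need correction. The corrected theorem is proved with the same $O(k^{-2/3})$ rate, a second-order guarantee, and a slightly smaller constant. The proof tests the minimality of the cubic model along two directions and then adds up the decreases. It needs no duality theorem, subdifferential, constraint qualification or Lagrange multiplier. For one objective the corrections change nothing, and the theorem of Nesterov and Polyak is recovered in full. Guarantees that survive under the original acceptance rule are also derived.
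\end{abstract}

\section{Introduction}
We consider the vector optimization problem
\begin{equation}\tag{VOP}\label{vop}
\min_{x\in S}\ f(x):=(f_1(x),\ldots,f_p(x))^\top ,
\end{equation}
where $S\subseteq\R^n$ is closed and convex with non-empty interior, and $\R^p$ is ordered by a pointed polyhedral cone $K$ with non-empty interior. The objectives have Lipschitz Hessians and may be non-convex. The question is how fast cubic regularized Newton steps approach stationarity.

\subsection{Literature survey of regularized Newton methods}
For $p=1$, Nesterov and Polyak \cite[Theorem 1]{NP} showed that $k$ cubic regularized steps produce a point with gradient norm $O(k^{-2/3})$ and negative curvature $O(k^{-1/3})$. Their proof rests on a matrix inequality, which they derive from a duality theorem for the cubic subproblem. Birgin et al.\ \cite{BGMST} obtained first-order bounds for models of any order without such an inequality.

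For several objectives, the steepest descent method of Fliege and Svaiter \cite{FS} has the rate $O(k^{-1/2})$ \cite{FVV}. The first-order rate $O(k^{-2/3})$ is known for the regularized methods of Calder\'on et al.\ \cite{CDM}, Gon\c{c}alves et al.\ \cite{GGM} and Cristofari et al.\ \cite{CDLL}. The simplest proofs known to us are those in \cite[Section 2 and Theorem 3.3]{GGM} and \cite[Propositions 5--7]{CDLL}. They rewrite the subproblem as a constrained program, verify a constraint qualification, and average the gradients with the resulting Karush--Kuhn--Tucker multipliers. These papers also allow inexact or higher-order models, which we do not consider. Related results are given by Nabou and Necoara \cite{NN} for max-type functions, and by Wu et al.\ \cite{WWH} for convex multi-objective problems.

Ghosh \cite[Theorem 3.4]{G} stated an extension to \eqref{vop} of the whole Nesterov--Polyak theorem, including its second-order part. That statement is the subject of this article.

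\subsection{Motivation}
The argument in \cite{G} passes through a duality theorem for the vector subproblem (Theorem 3.3), a positive definiteness property (Corollary 3.1), and three lemmas (Lemmas 3.1--3.3). This chain is long, and it breaks down for two objectives. In fact, \emph{the printed theorem is false}, so no proof of it can be given. It is therefore desirable to have a correct statement with the same rate and constants, and a proof that avoids the chain altogether.

\subsection{Work done}
We keep the direction of \cite{G} and its range of regularization parameters, and make three corrections.
\begin{enumerate}[(a)]
\item The smallest individual gradient norm is replaced by the usual measure of Pareto stationarity.
\item Negative curvature is measured only along directions in which no objective increases to first order.
\item An accepted step must give a decrease proportional to the cube of its length. This is automatic for one objective, for convex problems, and at the upper end of the parameter range.
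\end{enumerate}
Section \ref{prelim} fixes the notation. Section \ref{cubic} proves the corrected result, Theorem \ref{main}, from the short Lemma \ref{key}. Section \ref{examples} shows that the statement fails if any one of (a)--(c) is omitted, and Section \ref{conclusion} concludes.

\section{Preliminaries}\label{prelim}
The following notation is used throughout.
\begin{itemize}
\item $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix, and $\lambda_1$ is the least eigenvalue of a symmetric matrix.
\item $C$ is a finite set of unit vectors that generates the dual cone of $K$.
\item For $u,u'\in\R^p$, the relation $u\preceq u'$ means $\la u-u',\xi\ra\le0$ for all $\xi\in C$. The relation $u\prec u'$ means that all these inequalities are strict.
\item $f_\xi:=\la f,\xi\ra$ and $\Phi:=\max_{\xi\in C}f_\xi$.
\end{itemize}

\begin{definition}
A point $x\in S$ is \emph{weakly efficient} if no $y\in S$ has $f(y)\prec f(x)$. It is \emph{stationary} if no $v\in\R^n$ has $Jf(x)v\prec0$, where $Jf$ is the Jacobian of $f$.
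\end{definition}

\begin{definition}
The \emph{common slope} and the \emph{common negative curvature} of $f$ at $x$ are
\[
s(x):=\max_{\|v\|\le1}\ \min_{\xi\in C}\bigl\{-\la\nabla f_\xi(x),v\ra\bigr\},
\qquad
\kappa(x):=\max_{\substack{\|v\|\le1\\ Jf(x)v\preceq0}}\ \min_{\xi\in C}\bigl\{-v^\top\nabla^2f_\xi(x)v\bigr\}.
\]
\end{definition}

Both maxima are attained, and $v=0$ shows that they are non-negative. The measure $s$ goes back to \cite{FS} and vanishes exactly at stationary points. It equals the least norm of a convex combination $g$ of the gradients $\nabla f_\xi(x)$, which is the measure used in \cite{CDLL,GGM}. (The Cauchy--Schwarz inequality gives $s(x)\le\|g\|$, and if the shortest $g$ is non-zero, then $v=-g/\|g\|$ gives equality. We do not use this identity.)

The equation $\kappa(x)=0$ is a second-order necessary condition along critical directions; compare \cite{I}. Indeed, if $\kappa(x)>0$ at an interior point of $S$, then a maximizing $v$ gives $f(x+tv)\prec f(x)$ for small $t>0$.

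\begin{framed}
\noindent The standing assumptions are as follows.
\begin{enumerate}[(i)]
\item $f$ is twice continuously differentiable, and there is $L>0$ such that
\[\|\nabla^2f_\xi(x)-\nabla^2f_\xi(y)\|\le L\|x-y\|\quad\text{for all }x,y\in S\text{ and }\xi\in C.\]
\item For the initial point $x^0$, the number $\Delta:=\Phi(x^0)-\inf_S\Phi$ is finite.
\item The points at which the method evaluates $f$ lie in $S$. This is automatic if $S=\R^n$.
\end{enumerate}
\end{framed}

Assumption (i) is the form of Lipschitz continuity used in \cite[Lemma 2.3]{G}. If each $\nabla^2f_i$ has Lipschitz constant $L'$, one can take $L=L'$ when $C$ is the standard basis, and $L=\sqrt p\,L'$ in general. The hypothesis $f\succeq\sigma$ of \cite{G} implies (ii) with $\Delta\le\Phi(x^0)+\|\sigma\|$.

Integrating (i) once and twice along the segment from $x\in S$ to $x+z\in S$ gives the usual Taylor estimates \cite[Lemma 1]{NP}: for all $\xi\in C$,
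\begin{align}
\|\nabla f_\xi(x+z)-\nabla f_\xi(x)-\nabla^2f_\xi(x)z\|&\le\tfrac L2\|z\|^2,\label{T1}\\
f_\xi(x+z)-f_\xi(x)-\la\nabla f_\xi(x),z\ra-\tfrac12z^\top\nabla^2f_\xi(x)z&\le\tfrac L6\|z\|^3.\label{T2}
\end{align}

\section{Cubic Regularization}\label{cubic}
For $x\in S$ and $M>0$, the cubic model of \cite{G} is
\[
q_M(x,z):=\max_{\xi\in C}m_\xi(z),\qquad
m_\xi(z):=\la\nabla f_\xi(x),z\ra+\tfrac12z^\top\nabla^2f_\xi(x)z+\tfrac M6\|z\|^3 .
\]
It is continuous and coercive in $z$. Let $d_M(x)$ be any global minimizer, and let $\beta_M(x)$ be the minimum value. Since $q_M(x,0)=0$, we have $\beta_M(x)\le0$. The convergence proof needs only the following two further facts about the model.

\begin{lemma}\label{key}
Let $d=d_M(x)$, with $x$ and $x+d$ in $S$. Then
\[
\textnormal{(i)}\quad s(x+d)\le\frac{L+M}{2}\|d\|^2,
\qquad\qquad
\textnormal{(ii)}\quad \beta_M(x)\le-\frac{2\kappa(x)^3}{3M^2}.
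\]
\end{lemma}

\begin{proof}
(i) Let $v$ attain $s(x+d)$. Some $\xi\in C$ has $\la\nabla m_\xi(d),v\ra\ge0$, for otherwise a small move from $d$ along $v$ would lower every $m_\xi$, and hence their maximum. Since $\nabla m_\xi(d)=\nabla f_\xi(x)+\nabla^2f_\xi(x)d+\frac M2\|d\|d$, the estimate \eqref{T1} gives, for this $\xi$,
\[
s(x+d)\le-\la\nabla f_\xi(x+d),v\ra\le\la\nabla m_\xi(d)-\nabla f_\xi(x+d),v\ra\le\tfrac{L+M}{2}\|d\|^2 .
\]

(ii) Let $v$ attain $\kappa(x)$. For $t\ge0$ we have $\beta_M(x)\le q_M(x,tv)\le-\frac12\kappa(x)t^2+\frac M6t^3$. Take $t=2\kappa(x)/M$.
\end{proof}

Part (i) is the known estimate \cite[Proposition 6]{CDLL}, \cite[Lemma 2.4]{GGM}, here obtained without multipliers. Part (ii) adapts the eigenpoint comparison of trust-region theory \cite{CGTbook}.

We now state the method. The stopping test is omitted because it only truncates the sequence.

\begin{framed}
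\noindent\textbf{Algorithm 1.} Cubic regularized Newton method for \eqref{vop}.
\begin{enumerate}[{Step} 1.]
\item Choose $x^0\in S$ and $L_0\in(0,2L]$. Set $k:=0$.
\item Find $M_k\in[L_0,2L]$ such that the quantities
\[x^{k+1}:=x^k+d_{M_k}(x^k),\qquad r_k:=\|x^{k+1}-x^k\|,\qquad\delta_k:=\Phi(x^k)-\Phi(x^{k+1})\]
satisfy
\begin{align}
\delta_k&\ge-\beta_{M_k}(x^k),\tag{A}\label{A}\\
\delta_k&\ge\tfrac{L_0}{12}\,r_k^3.\tag{D}\label{D}
\end{align}
\item Increase $k$ by one and return to Step 2.
\end{enumerate}
\end{framed}

The acceptance test in \cite{G} is
\begin{equation}\label{Gtest}
\Phi(x^{k+1})\le h_{M_k}(x^k),\qquad\text{where }\ h_M(x):=\min_{z}\max_{\xi\in C}\{f_\xi(x)+m_\xi(z)\}.
\end{equation}
Clearly $h_M(x)\le\Phi(x)+\beta_M(x)$, with equality when all the values $f_\xi(x)$ coincide. Hence every step accepted in \cite{G} satisfies \eqref{A}. The only added requirement is \eqref{D}, a sufficient decrease test of the kind used in \cite{CDLL,GGM}. Lemma \ref{auto} below shows that Step 2 is well defined.

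For sequences of non-weakly efficient points generated with the test \eqref{Gtest} alone, \cite[Theorem 3.4]{G} asserts that
\begin{equation}\label{claim}
\sum_{j\ge0}r_j^3\le\frac{12\Delta'}{L_0},\qquad
\mu_L(x^j)\to0,\qquad
\min_{1\le j\le k}\mu_L(x^j)\le\frac83\Bigl(\frac{3\Delta'}{2kL_0}\Bigr)^{1/3},
\end{equation}
where\footnote{In \cite{G}, $\Phi(x^0)$ appears as $f_{\eta^0}(x^0)$ for an index $\eta^0$ active in the first model, and the proof there treats the two as equal; see also Remark \ref{cases}. The printed last bound omits the parentheses around $\Delta'$, which are present in its derivation.} $\Delta':=\Phi(x^0)+\|\sigma\|\ge\Delta$ and
\[
\mu_L(x):=\max\Bigl\{\sqrt{\tfrac1L\min_{\xi\in C}\|\nabla f_\xi(x)\|},\ -\tfrac{2}{(2p+1)L}\max_{\xi\in C}\lambda_1\bigl(\nabla^2f_\xi(x)\bigr)\Bigr\}.
\]
We prove these three assertions for Algorithm 1 and the corrected measure
\[
\nu(x):=\max\Bigl\{\sqrt{\tfrac1L\,s(x)},\ \tfrac{2}{3L}\,\kappa(x)\Bigr\}.
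\]

\begin{theorem}\label{main}
Every sequence generated by Algorithm 1 satisfies
\[
\sum_{j\ge0}r_j^3\le\frac{12\Delta}{L_0}
\qquad\text{and}\qquad
\sum_{j\ge1}\nu(x^j)^3\le\frac{26\Delta}{L_0}.
\]
Consequently $\nu(x^j)\to0$, and for every $k\ge1$,
\[
\min_{1\le j\le k}\nu(x^j)\le\Bigl(\frac{26\Delta}{kL_0}\Bigr)^{1/3}\le\frac83\Bigl(\frac{3\Delta}{2kL_0}\Bigr)^{1/3}.
\]
In particular, one of $x^1,\ldots,x^k$ has both $s=O(k^{-2/3})$ and $\kappa=O(k^{-1/3})$.
\end{theorem}

\begin{proof}
By \eqref{A}, the numbers $\delta_j$ are non-negative, and their sum telescopes to at most $\Delta$. So \eqref{D} gives the first bound. Since $L_0\le M_j\le2L$, Lemma \ref{key}(i) with \eqref{D}, and Lemma \ref{key}(ii) with \eqref{A}, give for $j\ge1$
\[
\Bigl(\frac{s(x^j)}{L}\Bigr)^{3/2}\le\Bigl(\frac32\Bigr)^{3/2}r_{j-1}^3\le\frac{9\sqrt6}{L_0}\,\delta_{j-1},
\qquad
\Bigl(\frac{2\kappa(x^j)}{3L}\Bigr)^3\le\frac{4M_j^2}{9L^3}\,\delta_j\le\frac{32}{9L_0}\,\delta_j .
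\]
Add these inequalities and sum over $j$. As $9\sqrt6+\frac{32}{9}<26$, the second bound follows. The remaining claims hold because a minimum is at most an average and $26<\frac{256}{9}=\frac32\bigl(\frac83\bigr)^3$.
\end{proof}

This completes the proof of the rate. We next check that the tests in Step 2 can be met, and identify cases in which \eqref{D} adds nothing to the method of \cite{G}. Both computations have familiar scalar counterparts \cite{BGMST,ARC}.

\begin{lemma}\label{auto}
Let $x=x^k$, $M=M_k\in[L_0,2L]$ and $d=d_M(x)$.
\begin{enumerate}[\upshape(i)]
\item If $M\ge L+L_0/2$, in particular if $M=2L$, then \eqref{A} and \eqref{D} hold.
\item If $Jf(x)d\preceq0$, then \eqref{A} implies \eqref{D}. This is the case if $p=1$, or if every $\nabla^2f_\xi(x)$, $\xi\in C$, is positive semidefinite.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\beta=\beta_M(x)\le0$ and $r=\|d\|$.

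(i) By \eqref{T2}, for every $\xi\in C$,
\begin{equation}\label{each}
f_\xi(x+d)\le f_\xi(x)+m_\xi(d)-\tfrac{M-L}{6}r^3\le f_\xi(x)+\beta-\tfrac{L_0}{12}r^3 .
\end{equation}
Taking the maximum over $\xi$ gives both tests.

(ii) For $0<t<1$ and every $\xi\in C$,
\[
m_\xi(td)=t^2m_\xi(d)+t(1-t)\la\nabla f_\xi(x),d\ra-t^2(1-t)\tfrac M6r^3 .
\]
Hence $\beta\le q_M(x,td)\le t^2\beta-t^2(1-t)\frac M6r^3$, that is, $(1+t)\beta\le-t^2\frac M6r^3$. Letting $t\to1$ gives $-\beta\ge\frac M{12}r^3$, so \eqref{A} implies \eqref{D}.

If $p=1$, then $C$ has one element $\xi$, and $m_\xi(d)\le m_\xi(-d)$ gives $\la\nabla f_\xi(x),d\ra\le0$. If the Hessians are positive semidefinite, then $\la\nabla f_\xi(x),d\ra\le m_\xi(d)\le0$ for all $\xi\in C$.
\end{proof}

\begin{remark}\label{cases}
For $p=1$ we have $\nu=\mu_L$, the test \eqref{A} is \eqref{Gtest}, and \eqref{D} is automatic. Thus Theorem \ref{main} contains \cite[Theorem 1]{NP} and the scalar case of \eqref{claim} without change. If all $f_\xi$ are convex, or if $M_k\ge L+L_0/2$ for all $k$, the theorem applies to the unmodified method of \cite{G}. In the latter case, \eqref{each} lets any single $f_\xi$ replace $\Phi$ in the proof. Then $\Delta$ may be replaced by $f_\xi(x^0)+\|\sigma\|$ for any $\xi\in C$, including $\xi=\eta^0$.
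\end{remark}

Even without \eqref{D}, the curvature rate survives at the iterates, and the slope rate survives at nearby points. Measuring stationarity at auxiliary points is an idea used, for example, in \cite{NN}.

\begin{corollary}\label{noD}
Suppose that Algorithm 1 is run without the test \eqref{D}. This includes every sequence generated by the method of \cite{G}. Then the following hold.
\begin{enumerate}[\upshape(i)]
\item $\sum_{j\ge0}\kappa(x^j)^3\le6L^2\Delta$.
\item Every accumulation point $\bar x$ of $\{x^j\}$ satisfies $s(\bar x)=\kappa(\bar x)=0$.
\item If the points $y^j:=x^j+d_{3L}(x^j)$ lie in $S$, then
\[\sum_{j\ge0}\|y^j-x^j\|^3\le\frac{6\Delta}{L}\qquad\text{and}\qquad\min_{0\le j<k}s(y^j)\le2L\Bigl(\frac{6\Delta}{kL}\Bigr)^{2/3}.\]
\end{enumerate}
\end{corollary}

\begin{proof}
We still have $\delta_j\ge-\beta_{M_j}(x^j)\ge0$ and $\sum_j\delta_j\le\Delta$, so (i) follows from Lemma \ref{key}(ii). Moreover, $M_j\le2L$ gives
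\begin{equation}\label{lower}
q_{2L}(x^j,z)\ge-\delta_j\qquad\text{for all }z\in\R^n.
\end{equation}
Passing to the limit along a subsequence, we see that $z=0$ minimizes $q_{2L}(\bar x,\cdot)$. Lemma \ref{key} with $d=0$ now gives (ii). For $z=y^j-x^j$ we have $q_{2L}(x^j,z)=\beta_{3L}(x^j)-\frac L6\|z\|^3$, so \eqref{lower} gives $\|z\|^3\le6\delta_j/L$. Also $s(y^j)\le2L\|z\|^2$ by Lemma \ref{key}(i), which proves (iii).
\end{proof}

\section{Counterexamples}\label{examples}
This section shows why the corrections are needed. Nothing in it is used in the proofs above. In both examples,
\[S=\R^2,\qquad K=\R^2_+,\qquad C=\{(1,0)^\top,(0,1)^\top\},\qquad L_0=M_k=6,\]
so the cubic term of the model is $\|z\|^3$. We write $z=(a,b)$. The two objectives will be equal at every iterate, so that \eqref{A} coincides with the test \eqref{Gtest} of \cite{G}. Both gradients will have norm at least $1$ at every iterate, so the stopping test of \cite{G} is never met when its tolerance is small.

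\begin{example}[Neither term of $\mu_L$ need tend to zero]\label{ex1}
Let
\[
f_1(u,w)=\cos u+\sin u+w^2,\qquad f_2(u,w)=\cos u-\sin u+w^2 .
\]
These functions are bounded below, and we may take $L=3$. Then $M_k=2L$, so \eqref{A} and \eqref{D} hold by Lemma \ref{auto}(i). At $x=(0,w)$ with $w>0$, the gradients are $(\pm1,2w)$ and both Hessians equal $\operatorname{diag}(-1,2)$. Therefore
\begin{align*}
q_6(x,z)&=|a|-\tfrac12a^2+2wb+b^2+(a^2+b^2)^{3/2}\\
&\ge|a|\bigl(1-\tfrac12|a|+a^2\bigr)+\bigl(2wb+b^2+|b|^3\bigr),
\end{align*}
with equality when $a=0$. The first summand is positive for $a\ne0$. Hence the unique minimizer is $(0,-t)$, where $t\in(0,w)$ solves $3t^2+2t=2w$.

Starting from $(0,1)$, the iterates are thus $x^k=(0,w_k)$ with $w_k>0$ decreasing to $0$. None is weakly efficient, since $f(0,0)\prec f(x^k)$. For every $k$, the first term of $\mu_L(x^k)$ is at least $1/\sqrt3$ and the second equals $2/15$. So each term separately contradicts \eqref{claim}, even though \eqref{D} holds. Taking convex combinations would not repair the second term, because the two Hessians are equal.

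The limit $(0,0)$ is not weakly efficient either, since $f(\pi,0)\prec f(0,0)$.
\end{example}

The next example prescribes Taylor data along a sequence and then interpolates them, in the manner of Cartis et al.\ \cite{slow}.

\begin{example}[The test \eqref{D} cannot be dropped]\label{ex2}
For $k\ge0$, put
\[
x^k=(k,0),\qquad\epsilon_k=(k+1)^{-3/5},\qquad c_k=\sum_{j\ge k}\epsilon_j^2<\infty .
\]
With $P_k(z):=\bigl(b+\epsilon_k(1-a)\bigr)^2$, define two quadratics that vanish at $z=0$:
\[
T_{1,k}(z)=a-2a^2+P_k(z)-\epsilon_k^2,\qquad T_{2,k}(z)=-a+P_k(z)-\epsilon_k^2 .
\]
Let $\chi$ be a smooth function that equals $1$ near the origin and vanishes for $\|z\|\ge1/3$. Set
\[
f_i(x)=\sum_{k\ge0}\chi(x-x^k)\bigl(c_k+T_{i,k}(x-x^k)\bigr),\qquad i=1,2.
\]
The summands have disjoint supports, and the coefficients of the quadratics are uniformly bounded. Hence each $f_i$ is smooth and bounded, with bounded third derivatives, and the standing assumptions hold for some $L\ge6$.

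At $x^k$, both objectives equal $c_k$, the gradients are $(\pm1-2\epsilon_k^2,\,2\epsilon_k)$, and the pieces of the model are $T_{i,k}(z)+\|z\|^3$. Using the first piece for $a>0$ and the second for $a\le0$, we get
\[
q_6(x^k,z)+\epsilon_k^2\ \ge\
\begin{cases}
a(1-a)^2+P_k(z),&a>0,\\
\|z\|^3+P_k(z),&a\le0 .
\end{cases}
\]
The right-hand side is positive unless $z=(1,0)$, where both pieces equal $-\epsilon_k^2$. So $d_6(x^k)=(1,0)$ is the unique minimizer, and
\[-\beta_6(x^k)=\epsilon_k^2=c_k-c_{k+1}=\delta_k .\]
Thus $\{x^k\}$ is generated by the method of \cite{G}. No iterate is weakly efficient, since $f(x^{k+1})\prec f(x^k)$.

However, $r_k=1$ for all $k$, so $\sum_kr_k^3=\infty$, contrary to \eqref{claim}. Also, $v=(0,-1)$ shows that $s(x^j)\ge2\epsilon_j$, whence
\[
\min_{1\le j\le k}s(x^j)\ge2(k+1)^{-3/5}.
\]
Without \eqref{D}, the rate $O(k^{-2/3})$ therefore fails at the iterates even for the corrected measure.
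\end{example}

\section{Conclusion and Final Remarks}\label{conclusion}
Examples \ref{ex1} and \ref{ex2} refute all three assertions of \cite[Theorem 3.4]{G} as printed. Theorem \ref{main} restores all three, with no loss in rate or constants, after correcting the measure and adding the test \eqref{D}. Corollary \ref{noD} gives guarantees for the method without that test. The local convergence result of \cite{G} has not been examined here.

The first-order rate itself is not new \cite{CDM,CDLL,GGM}, and the telescoping argument is that of \cite{NP}. The simplification comes from two choices.
\begin{itemize}
\item The slope is defined through directions. Its bound then follows from the fact that no direction lowers all pieces of the model at a minimizer. This replaces the constrained reformulation, constraint qualification and multipliers of \cite{CDLL,GGM}, and the subdifferential calculus of \cite{G}.
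\item The curvature is bounded at the current point by the model decrease, whereas \cite{G,NP} bound it at the next point by the step length. This removes the need for the duality theorem and its matrix inequality, and gives a second-order estimate for any number of objectives.
\end{itemize}

\begin{thebibliography}{99}
\bibitem{BGMST} E.~G. Birgin, J.~L. Gardenghi, J.~M. Mart\'inez, S.~A. Santos, Ph.~L. Toint, Worst-case evaluation complexity for unconstrained nonlinear optimization using high-order regularized models, \emph{Math. Program.} 163 (2017), 359--368.
\bibitem{CDM} L. Calder\'on, M.~A. Diniz-Ehrhardt, J.~M. Mart\'inez, On high-order model regularization for multiobjective optimization, \emph{Optim. Methods Softw.} 37 (2022), 175--191.
\bibitem{slow} C. Cartis, N.~I.~M. Gould, Ph.~L. Toint, On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems, \emph{SIAM J. Optim.} 20 (2010), 2833--2852.
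\bibitem{ARC} C. Cartis, N.~I.~M. Gould, Ph.~L. Toint, Adaptive cubic regularisation methods for unconstrained optimization. Part I, \emph{Math. Program.} 127 (2011), 245--295.
\bibitem{CGTbook} A.~R. Conn, N.~I.~M. Gould, Ph.~L. Toint, \emph{Trust-Region Methods}, SIAM, Philadelphia, 2000.
\bibitem{CDLL} A. Cristofari, M. De Santis, S. Lucidi, G. Liuzzi, Worst-case complexity of high-order algorithms for Pareto-front reconstruction, arXiv:2506.11929 (2025).
\bibitem{FS} J. Fliege, B.~F. Svaiter, Steepest descent methods for multicriteria optimization, \emph{Math. Methods Oper. Res.} 51 (2000), 479--494.
\bibitem{FVV} J. Fliege, A.~I.~F. Vaz, L.~N. Vicente, Complexity of gradient descent for multiobjective optimization, \emph{Optim. Methods Softw.} 34 (2019), 949--959.
\bibitem{G} D. Ghosh, Cubic regularization technique of the Newton method for vector optimization, arXiv:2505.11911 (2025).
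\bibitem{GGM} D.~S. Gon\c{c}alves, M.~L.~N. Gon\c{c}alves, J.~G. Melo, A cubic regularization method for multiobjective optimization, arXiv:2506.08181 (2025).
\bibitem{I} V.~I. Ivanov, Optimality conditions in vector optimization, arXiv:1311.1872 (2013).
\bibitem{NN} Y. Nabou, I. Necoara, Efficiency of higher-order algorithms for minimizing composite functions, arXiv:2203.13367 (2022).
\bibitem{NP} Yu. Nesterov, B.~T. Polyak, Cubic regularization of Newton method and its global performance, \emph{Math. Program.} 108 (2006), 177--205.
\bibitem{WWH} Y. Wu, Y. Wang, Y. Hu, Global $o(1/k^2)$ merit complexity of regularized Newton methods for convex multiobjective optimization, arXiv:2606.30250 (2026).
\end{thebibliography}

\end{document}
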